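# Depth and Inductive Bias of Isolation Forest under Dependent Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Isolation Forest (iForest) scores a point by the number of random splits needed to isolate it. With one feature, interior points have depth $(2+o(1))\log n$, and density enters only as a bounded correction. This paper determines the leading term in any dimension, allowing smooth constraints among the features. We represent tree growth by a monotone system of differential equations. For data on an $m$-dimensional manifold in $\mathbb R^d$, we prove that the expected depth divided by $\log n$ converges to a constant $\chi$ that depends only on the tangent space. We show that $\chi\ge2$ and characterize equality, which fails in general position whenever $1<m<d$. For a random tangent space of large dimension, $\chi\sim\sqrt{2\pi m/3}$ when $d\gg m^{3/2}$ and $\log d=o(m)$, while $\chi\sim(4-2\omega)d/m$ when $d=m^{\omega}$ with $1\le\omega<3/2$. Thus iForest ranks by orientation and intrinsic dimension before it ranks by density, and it can reverse the ranking of $k$-Nearest Neighbor for every $k=o(n)$.

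## 1 INTRODUCTION

iForest (Liu et al., 2008) is a standard method for unsupervised anomaly detection. It splits the data on random features at random values and reports the points that are isolated early. The features it receives are often dependent. Tables contain totals and ratios of other columns, and some variants run the algorithm on a neural representation of the input (Xu et al., 2023). Such data may lie on a set of lower dimension than the feature space.

The most precise theory concerns a single feature. Zheng et al. (2025) modeled tree growth as a random walk, obtained the expected depth in closed form, and compared the resulting inductive bias with that of $k$-Nearest Neighbor ($k$-NN). A related analysis is due to Morales et al. (2020). A later version of Zheng et al., with constants corrected by Jain et al. (2026), expands the depth as $2\log n$ plus bounded terms for density and centrality. Pelletier (2024) studied random and regular designs and concluded that iForest asymptotically detects the support. For the different split rule of random cut forests, Guha (2026) gives bounds on the shrinkage of nodes in terms of the affine dimension.

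Zheng et al. also showed, with four nearly collinear points, that their depth decomposition fails in the plane, and they left the multi-dimensional inductive bias open. This paper answers that question at leading order. We replace the decomposition by a comparison principle that holds in every dimension. The answer differs from the one-dimensional picture: the leading term need not be $2\log n$, and it need not be constant on the support.

The contributions are as follows.

1. We give an exact monotone model of tree growth. We use it to prove that the normalized depth converges to a function $\chi$ of the tangent space.
2. We characterize the dependencies for which $\chi=2$, and show that orientation can decide the ranking whatever the density.
3. We compute $\chi$ for random tangent spaces in high dimension. It is largest at intrinsic dimension of order $d^{2/3}$, whereas $k$-NN always treats the lowest dimension as most normal.

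Section 2 fixes the setting. Section 3 presents the model and the limit theorem. Section 4 studies the inductive bias through three cases. Section 5 discusses the scope, and Section 6 concludes. Proofs are in the Appendix.

## 2 PRELIMINARY

**Notations.** We write $y_j$ for the $j$-th feature and $w_j(S)=\sup_Sy_j-\inf_Sy_j$ for its range on a set $S$. A box is a product of closed intervals. Logarithms are natural, $a\wedge b=\min\{a,b\}$, and vectors are compared coordinatewise.

A linear subspace $T\subset\mathbb R^d$ of dimension $m$ is *admissible* if no feature vanishes identically on it. We regard the features as linear forms on $T$. A *basis* is a set of $m$ linearly independent features. The subspace is in *general position* if every set of $m$ features is a basis.

**Settings.** Let $X_1,X_2,\dots$ be independent samples from a law $P$ on $\mathbb R^d$ with compact support and atomless marginals.

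**Definition 2.1.** A point $x$ of the support is *regular* if the following hold in a neighborhood of $x$.

- The support is an embedded $m$-dimensional $C^1$ manifold $M$ without boundary.
- The density of $P$ with respect to surface measure lies between two positive constants.
- The rank of each set of features on the tangent space $T_y$ does not depend on $y\in M$.

The last condition holds on an open dense subset of any $C^1$ manifold, and almost everywhere on an analytic one. Both $m$ and $T_x$ may differ between regular points. The space $T_x$ is admissible, since a locally constant feature would have an atom.

**iForest.** At each node with at least two points, an Isolation Tree (iTree) selects a uniform feature and a uniform value in the range of that feature on the node. As in Zheng et al. (2025), there is no height limit. We write $\bar h_n(x)$ for the depth of $x$ in an iTree grown on $\{x,X_1,\dots,X_n\}$, averaged over the splits only. A smaller depth means a more anomalous point.

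**$k$-NN anomaly detectors.** The score $h_{knn}(x)$ is the average distance from $x$ to its $k$ nearest samples. A larger score means a more anomalous point.

## 3 DEPTH FUNCTION OF IFOREST

### 3.1 The clock model for iTrees

Translate $x$ to the origin. For each feature $j$, take an independent unit-rate Poisson process $\Pi_j$ on $\mathbb R\times(0,\infty)$. A point $(s,z)$ is a potential split at position $s$ with mark $z$. Among splits with mark at most $z$, let $-l_j(z)$ and $r_j(z)$ be the nearest positions on either side of zero. Put
$$I_j(z)=[-l_j(z),r_j(z)],\qquad B(\lambda)=\prod_jI_j(\lambda_j),$$
with $I_j(0)=\mathbb R$. For a set $S\ni0$, the *clocks* $\lambda_j(t)$ solve
$$\dot\lambda_j=V_j(\lambda),\qquad V_j(\lambda)=\frac1{w_j(S\cap B(\lambda))}.\tag{1}$$
We use bounded sets $S$ with $\lambda(0)=0$, and admissible subspaces with all $\lambda_j(0)>0$. The speeds are piecewise constant, so there is a unique forward solution.

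**Theorem 3.1 (Clock model).** *Let $S\ni0$ be a finite dataset without repeated feature values, or a convex body in an admissible subspace with $0$ in its relative interior. Then each feature splits $S_t=S\cap B(\lambda(t))$ at rate one, at a uniform position in its current range. For a dataset, the expected depth of $0$ is $d\,\mathbb E\tau$, where $\tau$ is the first time that $S_t=\{0\}$.*

With equal clocks, this is the Poisson construction behind STIT tessellations and Mondrian processes (Nagel and Weiss, 2005; Roy and Teh, 2008). In iForest the clocks interact, but advancing one clock can only accelerate the others.

Call a nondecreasing, absolutely continuous path $\mu$ a *subsolution* if $\dot\mu\le V(\mu)$, and a *supersolution* if $\dot\mu\ge V(\mu)$. The next lemma is a version of the comparison principle for cooperative systems (Smith, 1995).

**Lemma 3.2 (Comparison).** *A subsolution that starts below a supersolution stays below it as long as both are defined.*

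### 3.2 Expected depth of a data point

We first take $S$ to be a subspace.

**Theorem 3.3.** *For every admissible $T$ there are constants $\gamma_j(T)\in[1/2,\infty)$ such that, almost surely, every solution of (1) satisfies*
$$\frac{\log\lambda_j(t)}t\to\gamma_j(T),\qquad-\frac{\log\operatorname{Vol}(T\cap B(\lambda(t)))}t\to\Gamma(T):=\max_{J\text{ basis}}\sum_{j\in J}\gamma_j(T).$$

Here $\operatorname{Vol}$ is $m$-dimensional volume. Define the *depth constant* by $\chi(T)=d/\Gamma(T)$.

**Theorem 3.4 (Depth on manifolds).** *At every regular point $x$, almost surely and in $L^1$,*
$$\frac{\bar h_n(x)}{\log n}\longrightarrow\chi(T_x).$$

The limit does not involve the density, the curvature, or the rest of the distribution. By the $L^1$ statement, it also holds in $L^1$ when the trees use subsamples of size $n$ from a larger pool. The usual anomaly score, whose normalizer is asymptotic to $2\log n$, converges to $2^{-\chi(T_x)/2}$.

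## 4 INDUCTIVE BIAS

If $\chi(T_x)<\chi(T_y)$, then iForest eventually ranks $x$ as more anomalous than $y$. We now determine when this happens.

### 4.1 Dependent features

**Definition 4.1.** An admissible $T$ is *triangular* if it has linear coordinates $z_1,\dots,z_m$ and its features split into nonempty groups with $|G_1|\ge\dots\ge|G_m|$ such that every feature in $G_i$ is a combination of $z_1,\dots,z_i$ with a nonzero coefficient on $z_i$.

**Theorem 4.2.** *Every admissible $T$ satisfies $2\le\chi(T)\le2d/m$. Moreover, $\chi(T)=2$ if and only if $T$ is triangular. In particular, $\chi(T)>2$ if $T$ is in general position and $1<m<d$.*

Curves and full-dimensional clusters have $\chi=2$, while the plane $y_3=y_1+y_2$ has $\chi>2$. Suppose normal data fill a patch of this plane and anomalies fill a disjoint cube. Then iForest eventually ranks any interior point of the cube as more anomalous than any interior point of the patch. This holds however small the cube is and whatever fixed proportion of the data it contains.

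### 4.2 Orientation and density

The depth constant can vary along one connected surface.

**Theorem 4.3.** *Let $P$ have any density bounded between positive constants on*
$$M=\{(s,\,t,\,s+t^2,\,t+s^2):|s|,|t|\le1/4\}.$$
*Every interior point with $st\ne0$ is regular and has $\chi>2$. Along these points, $\chi\to2$ as $(s,t)\to0$.*

Fix one such point $y$. Each such point sufficiently near the center is eventually ranked as more anomalous than $y$, even if the density has a sharp peak at the center. Hence the preference for dense and central points found in one dimension does not extend to dependent features.

### 4.3 Intrinsic dimension

For a typical orientation in high dimension, the depth constant is explicit.

**Theorem 4.4.** *Let $T$ be a uniformly random $m$-dimensional subspace of $\mathbb R^d$, where $m\to\infty$ and $\log d=o(m)$. The following hold with probability tending to one.*

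1. *If $d/m^{3/2}\to\infty$, then $\chi(T)=(1+o(1))\sqrt{2\pi m/3}$.*
2. *If $\log d/\log m\to\omega\in[1,3/2)$, then $\chi(T)=(4-2\omega+o(1))\,d/m$.*
3. *In all cases, $\chi(T)=\Theta(\min\{\sqrt m,\,d/m\})$, with absolute constants.*

The constant $\sqrt{2\pi/3}$ also appears in the expected number of facets of the isotropic Poisson zero cell (Kabluchko, 2023). Our proof does not use that result. For $k$-NN, the following standard estimate applies.

**Proposition 4.5.** *At a regular point of dimension $m$, if $1\le k=o(n)$, then $h_{knn}(x)$ has order $(k/n)^{1/m}$ in probability.*

Thus $k$-NN always reports the cluster of higher dimension. For typical orientations, iForest follows this trend when $m\gg d^{2/3}$ and the opposite trend when $m\ll d^{2/3}$. At the transition, $\chi$ has order $d^{1/3}$. By Theorem 4.2, the two detectors already disagree on a curve and a disjoint patch of a generic plane in $\mathbb R^3$. Table 1 summarizes the comparison.

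**Table 1.** Leading behavior of the two detectors. In both columns, larger means more normal.

| Tangent space | $\bar h_n/\log n$ | $-\log h_{knn}/\log(n/k)$ |
|---|---|---|
| Line | $2$ | $1$ |
| Random, $\log d\ll m\ll d^{2/3}$ | $\sqrt{2\pi m/3}$ | $1/m$ |
| Random, $d=m^\omega$, $1\le\omega<3/2$ | $(4-2\omega)d/m$ | $1/m$ |
| $\mathbb R^d$ | $2$ | $1/d$ |

## 5 DISCUSSIONS

**Scope of the limit.** The results concern exact constraints and fully grown trees. Full-dimensional noise of fixed size restores the constant $2$ at regular points. In Theorem 4.4, the sample size tends to infinity before the dimension does. We prove no convergence rate, so we make no quantitative claim for the customary subsample size $256$.

**Oblique splits.** Running iForest on $T$ is equivalent to growing trees in $\mathbb R^m$ with directions drawn from a list of $d$ vectors and thresholds uniform on the projected range. Theorem 4.4 therefore gives the depth of oblique forests with a random list of directions. The Extended Isolation Forest of Hariri et al. (2021) uses another threshold rule and is not covered.

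**The critical window.** When $d=m^{3/2+o(1)}$ and $d=O(m^{3/2})$, we determine $\chi$ only up to a constant factor.

## 6 CONCLUSIONS

We determined the leading term of the depth of iForest on manifolds of any dimension. It depends only on the tangent space, equals $2\log n$ exactly for triangular dependencies, and has explicit asymptotics for random orientations. Wherever it varies, it overrides density in the ranking.

## References

- Baccelli, F. and Foss, S. (1995). On the saturation rule for the stability of queues. *J. Appl. Probab.* 32.
- Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M. (1989). Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36.
- Cowan, R. (2010). New classes of random tessellations arising from iterative division of cells. *Adv. Appl. Probab.* 42.
- Devroye, L. (1998). Universal limit laws for depths in random trees. *SIAM J. Comput.* 28.
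- Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*.
- Guha, S. (2026). Is information current? Latent kernels and multistage learning with random cut forests. arXiv:2612.42558.
- Hariri, S., Carrasco Kind, M. and Brunner, R. (2021). Extended isolation forest. *IEEE TKDE* 33.
- Jain, S., Seth, A. and Tomar, Y. (2026). Corrected mean depths and pairwise score fluctuations in isolation trees. arXiv:2611.41656.
- Kabluchko, Z. (2023). Face numbers of high-dimensional Poisson zero cells. *Proc. AMS* 151.
- Kingman, J. F. C. (1968). The ergodic theory of subadditive stochastic processes. *JRSS B* 30.
- Liu, F. T., Ting, K. M. and Zhou, Z.-H. (2008). Isolation forest. *ICDM*.
- Morales, F., Ramírez, J. and Ramos, E. (2020). A mathematical assessment of the isolation tree method for outliers detection in big data. arXiv:2004.04512.
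- Nagel, W. and Weiss, V. (2005). Crack STIT tessellations. *Adv. Appl. Probab.* 37.
- Pelletier, B. (2024). On the statistical properties of the isolation forest anomaly detection method. *Electron. J. Statist.* 18.
- Roy, D. and Teh, Y. W. (2008). The Mondrian process. *NIPS*.
- Smith, H. (1995). *Monotone Dynamical Systems*. AMS.
- Thrampoulidis, C., Oymak, S. and Hassibi, B. (2015). Regularized linear regression: a precise analysis of the estimation error. *COLT*.
- Xu, H., Pang, G., Wang, Y. and Wang, Y. (2023). Deep isolation forest for anomaly detection. *IEEE TKDE* 35.
- Zheng, Q.-C., Zhang, S.-Q., Lyu, S.-H., Jiang, Y. and Zhou, Z.-H. (2025). Theoretical investigation on inductive bias of isolation forest. arXiv:2505.12825. Later version in *ICML* 2026.

## A Proofs in Section 3

We use three facts throughout.

**(F1) Exchange.** If a basis $J$ minimizes $\prod_{j\in J}a_j$ for positive weights $a_j$, then each feature $i$ is a combination of features $j\in J$ with $a_j\le a_i$. Otherwise an exchange would decrease the product.

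**(F2) Shrinking.** For a compact convex $Q$, let $z$ be the average of $2d$ points of $Q$ that maximize and minimize the features. Put $Q^\delta=z+(1-\delta)(Q-z)$ for $0<\delta\le1$. On $Q^\delta$, feature $j$ stays at distance at least $\delta w_j(Q)/(2d)$ from both ends of its range on $Q$.

**(F3) Nets** (Blumer et al., 1989). Consider a class of sets of VC dimension $v$, and $N\ge\max\{v,8/\epsilon\}$ independent samples. The probability that they miss some member of mass at least $\epsilon$ is at most $2(2eN/v)^v2^{-\epsilon N/2}$.

### A.1 Proofs of Theorem 3.1 and Lemma 3.2

By the strong Markov property, the points of $\Pi_j$ with marks above the current clock form a fresh Poisson process. While $S_t=S'$, clock $j$ has speed $1/w_j(S')$. Splits inside the range of $S'$ therefore arrive at rate one with uniform positions, and other splits leave $S'$ unchanged. The depth counts the splits before time $\tau$, which arrive at total rate $d$. Its mean is $d\,\mathbb E\tau$.

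For the lemma, let $\mu$ be the subsolution and $\mu'$ the supersolution. Suppose $t_0$ is the last time up to which $\mu\le\mu'$. For $t$ slightly above $t_0$,
$$V(\mu(t))=V(\mu(t_0))\le V(\mu'(t_0))\le V(\mu'(t)).$$
So the order persists beyond $t_0$, a contradiction. ∎

### A.2 Proof of Theorem 3.3

The variables $zl_j(z)$ and $zr_j(z)$ are standard exponential. Borel–Cantelli along $z=e^i$ and monotonicity give, almost surely,
$$l_j(z),\ r_j(z)=z^{-1+o(1)}\qquad(z\to\infty).\tag{2}$$

**Extreme exponents.** We use the subadditive argument for monotone homogeneous systems, as in Baccelli and Foss (1995). Start all clocks at $e^a$. Let $\sigma^+(a,b)$ be the time until all have reached $e^b$, and $\sigma^-(a,b)$ the time until one has. By comparison, $\sigma^+$ is subadditive and $\sigma^-$ is superadditive. Both are stationary under the ergodic transformation of the Poisson processes induced by $(s,z)\mapsto(es,z/e)$. Also,
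$$0<\sigma^-(0,b)\le\sigma^+(0,b)\le\max_j\int_1^{e^b}|I_j(z)|\,dz.\tag{3}$$
Each integral has mean $2b$ and is almost surely $(2+o(1))b$.

The subadditive ergodic theorem (Kingman, 1968) gives constants $1/2\le\alpha(T)\le\beta(T)<\infty$ with
$$\frac1\alpha=\inf_{b\in\mathbb N}\frac{\mathbb E\sigma^+(0,b)}b,\qquad\frac1\beta=\sup_{b\in\mathbb N}\frac{\mathbb E\sigma^-(0,b)}b,\tag{4}$$
such that $\min_j\log\lambda_j(t)/t\to\alpha$ and $\max_j\log\lambda_j(t)/t\to\beta$. In particular, solutions do not explode. Every solution eventually exceeds any given vector, so it dominates any other solution after a time shift. Exponents therefore do not depend on the starting point.

**Flats.** A *flat* is a nonempty set $F$ of features that contains every feature in its span. Let $T|F$ be the projection of $T$ onto $F$. If $F$ is proper, let $T/F=\{y\in T:y_F=0\}$, with the features outside $F$. These spaces are admissible.

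For a box $B$ with $0$ in its interior,
$$w_j(T\cap B)\le w_j((T|F)\cap B_F)\quad(j\in F),\qquad w_j(T\cap B)\ge w_j((T/F)\cap B_{F^c})\quad(j\notin F).\tag{5}$$
So the clocks of $T$ in $F$ form a supersolution for $T|F$, and the others form a subsolution for $T/F$.

Let $u=\min_{i\notin F}(l_i\wedge r_i)$, and suppose $\max_{i\in F}|I_i|\le\eta u$ with $\eta$ small. We call such a box *separated*. For it, the first inequality in (5) is an equality, and the second is an equality up to a factor $1+O(\eta)$.

To see this, fix a linear lifting $L:T|F\to T$. It maps $(T|F)\cap B_F$ into $B$, which proves the first claim. For $y\in T\cap B$, we have $|Ly_F|=O(\eta u)$ and $y-Ly_F\in(T/F)\cap(1+O(\eta))B_{F^c}$. Since $w_j((T/F)\cap B_{F^c})=\Omega(u)$, the second claim follows.

**Step 1: some flat $F$ has $\alpha(T|F)=\beta(T|F)=\beta(T)$.** By (5), $\beta(T|F)\le\beta(T)$ always holds. If $\alpha=\beta$, take all features. Otherwise, by induction on dimension, it suffices to find a proper flat with $\beta(T|F)\ge\beta$.

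Fix $a\in(\alpha,\beta)$. For large $N$, let $F_N$ be the flat spanned by $\{j:\lambda_j(N)\ge e^{aN}\}$. It is eventually proper. Otherwise, by (2), all ranges would be at most $e^{-aN+o(N)}$. All clocks would then exceed $e^{aN-o(N)}$ at time $N+1$, contradicting $\alpha<a$.

Choose $\delta>0$ with $a+\delta\beta(T/F)<\beta$ for every proper flat $F$, and fix $\epsilon>0$. On $F$, let $\mu^F$ solve the equation for $T|F$ from level $e^{(\beta+\epsilon)N}$. Off $F$, let it solve the equation for $T/F$ from level $e^{aN}$.

By scaling, with probability tending to one the latter clocks stay below $e^{\beta N}$ up to time $\delta N$. The boxes are then separated by (2), so $\mu^F$ is a supersolution for $T$. Since $\lambda(N)\le\mu^{F_N}(0)$ for large $N$, comparison gives
$$(1+\delta)\beta\le\beta+\epsilon+\delta\max_{F\text{ proper}}\beta(T|F).$$
Let $\epsilon\to0$.

**Step 2: joining solutions.** Let $F$ be proper, $0<q<1$, and $q\beta(T/F)<\alpha(T|F)$. Along the path $(\lambda^{T|F}(t),\lambda^{T/F}(qt))$, the boxes become separated with $\eta\to0$. The path is therefore eventually a subsolution for $T$, and the solution for $T$ dominates it after a time shift. If the exponents of $T/F$ exist, letting $q\uparrow1$ and using (5) gives
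$$\beta(T/F)\le\alpha(T|F)\ \Longrightarrow\ \gamma_j(T)\text{ exists and equals }\gamma_j(T/F)\text{ for }j\notin F.\tag{6}$$

**Step 3: all exponents exist.** Take a maximal flat $F$ as in Step 1. Its clocks have exponent $\beta$ in $T$, so we may assume that $F$ is proper.

Suppose $\beta'=\beta(T/F)>\beta$. Apply Step 1 to $T/F$ to obtain a flat $F'$. Then $G=F\cup F'$ is a flat of $T$, and all exponents of $(T|G)/F=(T/F)|F'$ equal $\beta'$. Step 2 in $T|G$, with $q\uparrow\beta/\beta'$, gives $\alpha(T|G)\ge\beta$. This contradicts maximality. Hence $\beta(T/F)\le\beta$, and (6) completes the induction on dimension.

**Volume.** By (F1), the volume of $T\cap\prod_j[-a_j,a_j]$ is within constant factors of $\min_J\prod_{j\in J}a_j$. Apply this with $a_j=l_j\wedge r_j$ and with $a_j=l_j+r_j$, and use (2). ∎

### A.3 Proof of Theorem 3.4

Let $x=0$ and $T=T_x$. Nodes may be very elongated, so we need a tangent approximation that is uniform over their shapes.

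**Lemma A.1.** *For each $\epsilon\in(0,1)$ there are $\rho,C>0$ with the following property. Let $B\subset[-\rho,\rho]^d$ be a box with $0$ in its interior, and put $K=T\cap B$. For every $j$:*

*(a) $w_j(M\cap B)\le(1+\epsilon)w_j(K)$ and $P(B)\le C\operatorname{Vol}K$.*

*(b) $B$ contains two boxes of probability at least $\operatorname{Vol}K/C$ whose $j$-th projections are at distance at least $(1-\epsilon)w_j(K)$.*

**Proof.** For each basis $J$, let $\phi_J$ be the local parametrization of $M$ by $T$ that preserves the features in $J$. Its derivative at zero is the identity. If $j\in J$ does not occur in the expansion of feature $i$ on $T$, constancy of rank makes $\partial(\phi_J)_i/\partial y_j$ vanish near zero.

Fix a small $\eta>0$ and take $\rho$ small enough. For any weights $a_j\in(0,2\rho]$ and their minimizing basis $J$, (F1) now gives
$$|\phi_J(y)_i-y_i|\le\eta a_i\quad\text{for all }i,\quad\text{whenever }|y_j|\le a_j\text{ for all }j\in J.\tag{7}$$

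For (b), take $a_j=w_j(K)$ and $K'=K^{2d\eta}$. By (F2) and (7), $\phi_J(K')\subset B$. Let $y^+$ and $y^-$ maximize and minimize feature $j$ on $K'$. The sets $y^\pm+\eta(K'-y^\pm)\subset K'$ each have a fixed fraction of the volume of $K$. Their images have probability $\Omega(\operatorname{Vol}K)$ and are separated in feature $j$ by at least $(1-(2d+4)\eta)w_j(K)$. Take their bounding boxes.

For (a), take $a_j=w_j(M\cap B)$, which is positive by (b). Let $Q$ be the convex hull of $\phi_J^{-1}(M\cap B)$. By (7), the ends of the $i$-th ranges of $Q$ and $M\cap B$ differ by at most $\eta a_i$. Thus $w_i(Q)\ge(1-2\eta)a_i$, and (F2) gives $Q^{4d\eta}\subset K$. Both bounds follow, because $P(B)=O(\operatorname{Vol}Q)$. ∎

Let $\tau_n$ be the isolation time for $\{0,X_1,\dots,X_n\}$, and let $D$ be the diameter of the support. Choose $z_0$, depending only on the Poisson processes, with $B(z_0\mathbf 1)\subset[-\rho,\rho]^d$. Let $\lambda$ solve the equation for $T$ from $z_0\mathbf 1$.

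**Upper bound.** By time $Dz_0$, either the origin is isolated or all clocks of the dataset have reached $z_0$. By (a), $\lambda(t/(1+\epsilon))$ is a subsolution for the dataset, and $P(B(\lambda(t)))\le e^{-\Gamma t+o(t)}$.

Condition on the Poisson processes. At $t=(1+\epsilon)\log(2^i)/\Gamma$, this box contains one of the first $2^{i+1}$ samples with probability at most $2^{-\epsilon i+o(i)}$. Borel–Cantelli and comparison give $\limsup\tau_n/\log n\le(1+\epsilon)^2/\Gamma$.

**Lower bound.** By (F3), almost surely for all large $n$, every box of probability at least $(\log n)^2/n$ contains a sample. For $t\le(1-\epsilon)\log n/\Gamma$, the volume of $T\cap B(\lambda(t))$ is at least $n^{-1+\epsilon+o(1)}$. By (b), the sample ranges in these boxes are at least $1-\epsilon$ times the ranges on $T$.

Hence $\lambda(t/(1-\epsilon))$ is a supersolution for the dataset up to time $(1-\epsilon)^2\log n/\Gamma$, and its boxes still contain samples. Therefore $\liminf\tau_n/\log n\ge(1-\epsilon)^2/\Gamma$.

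**Expectations.** We have shown that $\tau_n/\log n\to1/\Gamma$ almost surely. Outside an event of probability $O(n^{-2})$, all samples satisfy $\|X_i\|_\infty\ge n^{-3}$. In that case,
$$\tau_n\le D+\sum_j\int_1^\infty|I_j(z)|\,\mathbb I\{|I_j(z)|\ge n^{-3}\}\,dz.$$
Since $z|I_j(z)|$ has the Gamma$(2,1)$ law, Minkowski's inequality bounds the $L^2$ norm of the right side by $O(\log n)$. For almost every data sequence we may therefore average over the splits, and Theorem 3.1 gives the almost sure limit. On the exceptional event the depth is at most $n$, so convergence also holds in $L^1$. ∎

## B Proofs of Theorems 4.2 and 4.3

### B.1 Proof of Theorem 4.2

The upper bound follows from $\gamma_j\ge1/2$. For the lower bound we use the entropy of a split, as in the theory of split trees (Devroye, 1998).

Let $K$ be a convex body and $u$ a linear form whose range on $K$ has length $w>0$. Let $\Psi$ and $f$ be the distribution function and density of $u$ under the uniform law on $K$. With $\operatorname{ent}(p)=-p\log p-(1-p)\log(1-p)$, define
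$$\mathcal H(K,u)=\frac1w\int\operatorname{ent}(\Psi(s))\,ds.$$

**Lemma B.1.** *We have $\mathcal H(K,u)\le1/2$, with equality only if $u$ is uniformly distributed.*

**Proof.** The density $f$ is log-concave. So $f\circ\Psi^{-1}$, whose derivative is $(\log f)'\circ\Psi^{-1}$, is concave. Thus $q=1/(w\,f\circ\Psi^{-1})$ is a convex probability density on $(0,1)$, and $\mathcal H=\int_0^1q\operatorname{ent}$.

On $(0,1/2]$, the function $q(p)+q(1-p)$ is nonincreasing and $\operatorname{ent}$ is strictly increasing. Chebyshev's integral inequality gives $\mathcal H\le\int_0^1\operatorname{ent}=1/2$. Equality forces $q(p)+q(1-p)$ to be constant, so $q$ is affine. Since $1/q$ is concave, $q$ is then constant. ∎

**Lower bound.** Choose $x$ uniformly in $K_0=T\cap[-1,1]^d$, and follow the cell $K_t$ containing it. The law of each split depends only on the cell, so $x$ remains conditionally uniform in $K_t$. Hence $K_t$ is a Markov chain that keeps each piece with probability proportional to its volume. Related cell-division processes appear in Cowan (2010).

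Put $\Delta(K)=\sum_j(1/2-\mathcal H(K,y_j))\ge0$. Then
$$\mathbb E\log\frac{\operatorname{Vol}K_0}{\operatorname{Vol}K_t}=\frac{d\,t}2-\int_0^t\mathbb E\Delta(K_s)\,ds.$$
For large $t$, the cell is $x+(T\cap B(\lambda(t)))$. Theorem 3.3 and Fatou's lemma give
$$\Gamma\le\frac d2-\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E\Delta(K_s)\,ds.\tag{8}$$
In particular, $\chi\ge2$.

**Sufficiency.** If $m=1$, there is no proper flat, so $\alpha=\beta$. Each split multiplies the product of the distances from $0$ to the two ends of the cell by an independent uniform variable. This product is therefore $e^{-(d+o(1))t}$, and (2) gives $\gamma_j=d/2$.

For triangular $T$, we claim that $\gamma_j=|G_i|/2$ for $j\in G_i$. By induction this holds in $T/G_1$, so $\beta(T/G_1)\le\alpha(T|G_1)$. Then (5) and (6) give $\gamma_j(T)\ge|G_i|/2$. Any choice of one feature from each group is a basis. So $\Gamma\le d/2$ forces equality throughout, and $\chi=2$.

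**Necessity.** Assume that $\Gamma=d/2$ and $m\ge2$. Let $\nu$ be the largest number of mutually proportional features. We first prove that $\beta\le\nu/2$.

Fix $p\in(0,1)$ and put $\Phi(K)=\sum_jw_j(K)^{-p}$. Let $K'$ be the piece kept after a split on feature $i$, and put $Y_{ij}=(w_j(K)/w_j(K'))^p$. The generator $\mathcal L$ of the chain satisfies
$$\mathcal L\log\Phi\le\frac{\mathcal L\Phi}\Phi=\sum_j\frac{w_j^{-p}}\Phi\sum_i(\mathbb EY_{ij}-1).\tag{9}$$
By convexity, the density of feature $j$ on $K$ is at most $m/w_j(K)$. Thus $Y_{ij}\le(m\operatorname{Vol}K/\operatorname{Vol}K')^p$. Also $\Pr[\operatorname{Vol}K'\le s\operatorname{Vol}K]\le2s$. The variables $Y_{ij}$ are therefore uniformly integrable over $K$, and the right side of (9) is bounded.

We claim that its upper limit is at most $\nu p/(2-p)$ along any sequence of cells with $\Delta\to0$. Put the cells in John position by affine maps and pass to a subsequence. We may assume that the cells converge to a convex body $K_\infty$, the forms $y_j/w_j$ converge to forms $u_j$ of range one, and the weights $w_j^{-p}/\Phi$ converge. By Lemma B.1, every $u_i$ is uniform on $K_\infty$.

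Fix $i$. The equality case of the Brunn–Minkowski inequality shows that $K_\infty$ is a cylinder $Z+[0,v]$, with $u_i$ constant on $Z$. If $u_j\ne\pm u_i$, then $u_j(v)=0$. Otherwise the density of $u_j$ would be a convolution of two bounded densities, hence continuous on $\mathbb R$ and not uniform. It follows that $\mathbb EY_{ij}\to1$ when $u_j\ne\pm u_i$. When $u_j=\pm u_i$, the limit is $\int_0^12s^{1-p}ds=2/(2-p)$.

Now suppose that $j$ has positive limiting weight. Then $w_j=O(\min_iw_i)$. The original cells are sections of boxes, so by (F2) they contain balls of $T$ of radius $\Omega(w_j)$. If $u_i=\pm u_j$, the form $y_j\mp(w_j/w_i)y_i$ has range $o(w_j)$ on these cells. Its norm on $T$ therefore tends to zero, so features $i$ and $j$ are proportional. There are at most $\nu$ such $i$, which proves the claim.

Consequently, for every $\epsilon>0$, the right side of (9) is at most $\nu p/(2-p)+\epsilon+C_\epsilon\Delta$. By (8), the time average of $\mathbb E\Delta(K_s)$ tends to zero. By (2), $\liminf\log\Phi(K_t)/t\ge p\beta$. Dynkin's formula and Fatou's lemma give $\beta\le\nu/(2-p)$. Let $p\to0$.

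Let $F$ be a class of $\nu$ proportional features. By (5) and the case $m=1$, its exponents equal $\beta=\nu/2$. By the greedy algorithm, some basis $J$ attaining $\Gamma(T)$ contains a feature $j\in F$. Then $J\setminus j$ is a basis of $T/F$, and
$$\frac{d-\nu}2\ge\Gamma(T/F)\ge\sum_{i\in J\setminus j}\gamma_i(T/F)\ge\sum_{i\in J\setminus j}\gamma_i(T)=\frac{d-\nu}2.$$
All these inequalities are equalities, the last one term by term. By induction, $T/F$ is triangular, and its first group has size $2\beta(T/F)$. A maximizing basis contains a feature of largest exponent, so
$$\beta(T/F)=\max_{i\in J\setminus j}\gamma_i(T)\le\nu/2.$$
Placing $F$ before the groups of $T/F$ shows that $T$ is triangular.

Finally, in general position with $m\ge2$, no two features are proportional. A triangular partition would then consist of singletons, which forces $d=m$. ∎

### B.2 Proof of Theorem 4.3

The gradients of the features are $(1,0)$, $(0,1)$, $(1,2t)$ and $(2s,1)$. They are pairwise independent when $st\ne0$. This gives regularity and $\chi>2$. The tangent space $T_0$ at the center is triangular with two groups of size two, so $\alpha(T_0)=1$.

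Fix $b$ and the Poisson processes. The solution for $T_0$ visits finitely many boxes before $\sigma^+(0,b)$, and on each box the ranges are continuous in the subspace. After slowing by a factor $1-\epsilon$, this solution is a subsolution for all $T$ near $T_0$. So $\sigma^+(0,b)$ is upper semicontinuous at $T_0$. By (3) and (4), so is $1/\alpha$. Since $2\le\chi(T)\le2/\alpha(T)$, we obtain $\chi(T)\to2$. ∎

## C Proofs of Theorem 4.4 and Proposition 4.5

Write $T=\{Av:v\in\mathbb R^m\}$, where $A$ has independent standard Gaussian rows $A_j$. We use
$$\frac d{m\beta}\le\chi\le\frac d{m\alpha},\qquad W:=\sqrt{\frac{2\pi}3}\,\frac{m^{3/2}}d.$$
An event is *overwhelming* if it has probability $1-e^{-\Omega(m)}$. An intersection of $d^{O(1)}$ such events, with uniform constants, is overwhelming. For example, $|A_j|=(1\pm\epsilon)\sqrt m$ for all $j$ is overwhelming.

Applying (4) conditionally on $A$ gives two rules. Their conclusions hold with probability tending to one over $A$.

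- **(R1)** If $\sigma^+(0,b)\le t$ is overwhelming and $b,1/t\le d^{O(1)}$, then $1/\alpha\le(1+o(1))t/b$. Indeed, (3) gives $\|\sigma^+(0,b)\|_2=O(db)$, so the exceptional event contributes $e^{-\Omega(m)}$ to the mean.
- **(R2)** If $\Pr[\sigma^-(0,b)\ge t]\to1$, then $1/\beta\ge(1-o(1))t/b$.

### C.1 Ranges of a random cell

Let $I_i=[-l_i,r_i]$ be i.i.d. intervals around zero, independent of $A$. Define the reach of feature $j$ under the other constraints by
$$H_j^\pm=\sup\{\pm A_j\cdot v:A_i\cdot v\in I_i\text{ for all }i\ne j\}.$$
By convexity,
$$w_j\Big(T\cap\prod_iI_i\Big)=(l_j\wedge H_j^-)+(r_j\wedge H_j^+).\tag{10}$$

**Lemma C.1.** *Let $\pi_0(u)=\max\{\Pr[l_1\le u],\Pr[r_1\le u]\}$, and fix $\epsilon,p\in(0,1)$ and $C>0$. Each conclusion below is overwhelming, simultaneously for all $j$ and both signs.*

*(a) If $\pi_0(u)\le\Lambda u$ for all $u$, then $H_j^\pm\ge(1-\epsilon)W/(2\Lambda)$.*

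*(b) If $l_1,r_1$ are standard exponential and $d/m\to\infty$, then $H_j^\pm\le(1+\epsilon)W/2$.*

*(c) If $\pi_0(u)\le C(u/R)^p$ for all $u$ and $d=o(m^{1+p/2})$, then $H_j^\pm\ge3R$.*

**Proof.** We use the convex Gaussian min-max theorem (Gordon, 1988; Thrampoulidis et al., 2015). Let $v$ and $u$ range over compact convex sets, and let $\psi(v,u)$ be continuous and convex-concave. For a standard Gaussian matrix $A'$ and independent standard Gaussian vectors $\eta,\zeta$, put
$$Z=\min_v\max_u\{u^\top A'v+\psi\},\qquad Z'=\min_v\max_u\{|v|\,\eta\cdot u+|u|\,\zeta\cdot v+\psi\}.$$
Then $\Pr[Z<c]\le2\Pr[Z'\le c]$ and $\Pr[Z>c]\le2\Pr[Z'\ge c]$ for every $c$.

Let $B'=\prod_{i\ne j}I_i$. By rotation invariance, $H_j^\pm\ge s|A_j|$ is the event that $s\xi+A'v\in B'$ for some $v\in\mathbb R^{m-1}$, where $\xi$ and $A'$ are independent and standard Gaussian. Apply the theorem with $|v|\le q_0$, $|u|\le1$ and $\psi=s\,u\cdot\xi-\max_{y\in B'}u\cdot y$. This gives $Z=\min_v\operatorname{dist}(s\xi+A'v,B')$ and $Z'=\min_{0\le q\le q_0}f(q)_+$, where
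$$f(q)=\operatorname{dist}(s\xi+q\eta,B')-q|\zeta|.$$
Letting $c\downarrow0$ and $q_0\to\infty$, we obtain, for any fixed $q\ge0$,
$$\Pr[H_j^\pm<s|A_j|]\le2\Pr[f(q)>0],\qquad\Pr[H_j^\pm\ge s|A_j|]\le2\Pr[\inf f\le0].\tag{11}$$

Put $\rho^2=s^2+q^2$. The squared distance in $f(q)$ is $\rho^2\sum_{i\ne j}Y_i$, where $Y_i=\operatorname{dist}(N_i,I_i/\rho)^2\le N_i^2$ and the $N_i$ are standard normal. In each case below, $\pi_0(\rho u)=O(m/d)(1+u)$. Hence $\mathbb E[Y_i^2e^{Y_i/4}]=O(m/d)$. Chernoff's bound shows that $\sum_iY_i$ is overwhelmingly within $\delta m$ of its mean, for any fixed $\delta>0$.

For (a), put $\ell=\frac32\sqrt{\pi/2}\,m/(d\Lambda)$. Integration gives
$$d\,\mathbb EY_i\le d\Lambda\rho\,\mathbb E|N_i|^3/3=m\rho/\ell.\tag{12}$$
So $f(q)<0$ overwhelmingly if $s^2$ is at most a fixed fraction, less than one, of $\rho^2-\rho^3/\ell$. This expression is largest at $\rho=2\ell/3$, where it equals $s_*^2$ with
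$$s_*=\frac{2\ell}{3\sqrt3}=\frac W{2\Lambda\sqrt m}.$$
Take this $\rho$ and $s=(1-\epsilon/2)s_*$ in (11).

For (b), take $\Lambda=1$ and $s=(1+\epsilon/2)s_*$. Since $\ell\to0$, (12) is an asymptotic equality for $\rho=\Theta(\ell)$. For each fixed $q$, the quantity $f(\ell q)/(\ell\sqrt m)$ is thus overwhelmingly within any fixed tolerance of $((s/\ell)^2+q^2)^{3/4}-q$. This function is positive and tends to infinity. Since $f$ is convex, closeness on a sufficiently fine and long finite grid implies $\inf f>0$. Apply (11).

For (c), take $s=q=4R/\sqrt m$. Then $d\,\mathbb EY_i=O(dm^{-p/2})=o(m)$, so $f(q)<0$ overwhelmingly. ∎

### C.2 Upper bounds in Theorem 4.4

**Parts 1 and 3.** Suppose $d/m\to\infty$. Apply Lemma C.1(b), after scaling, on a fine grid of $z\in[1,e]$. By monotonicity, overwhelmingly $w_j(T\cap B(z\mathbf 1))\le(1+2\epsilon)W/z$ for all $j$ and all such $z$. The equal clocks $\exp(t/((1+2\epsilon)W))$ then form a subsolution until they reach $e$. So $\sigma^+(0,1)\le(1+2\epsilon)W$, and (R1) gives
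$$\chi\le(1+o(1))\,dW/m=(1+o(1))\sqrt{2\pi m/3}.$$
Together with $\chi\le2d/m$, this proves the upper bounds in Parts 1 and 3.

**Part 2.** The case $\omega=1$ follows from $\chi\le2d/m$. Otherwise, fix $0<s<\sqrt{\omega-1}$. The clocks $\dot\mu_j=1/|I_j(\mu_j)|$, started at one, are i.i.d. and independent of $A$, and they form a subsolution.

Along each of them, $-\log(l_jr_j)$ increases by a compound Poisson process $Z_t$ with rate one and standard exponential jumps. Take
$$t=(s^{-1}-s)^2\log m,\qquad u=s^{-2}\log m.$$
Cramér's theorem gives
$$\Pr[Z_t\ge u]=\exp\big(-(1+o(1))(\sqrt u-\sqrt t)^2\big)=m^{-s^2+o(1)}.$$
Initially $l_jr_j\le1$ with constant probability. So, overwhelmingly, at least $m^{\omega-s^2-o(1)}\gg m$ features have $l_j\wedge r_j\le e^{-u/2}$ at time $t$.

These features impose constraints $\pm A_j\cdot v\le e^{-u/2}$ with independent standard Gaussian normals. By (F3) for half-spaces, overwhelmingly every unit vector has inner product at least one with some such normal. Thus $|v|\le e^{-u/2}$ on the cell. All ranges are then at most $4e^{-b}$, where $b=\lfloor(u-\log m)/2\rfloor$.

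It follows that $\sigma^+(0,b)\le t+4$. Rule (R1) gives $1/\alpha\le2(1-s^2)+o(1)$. Let $s^2\uparrow\omega-1$.

### C.3 Lower bounds in Theorem 4.4

We construct a supersolution from independent one-dimensional trees in a shrinking window. For $g>0$, put $R(t)=e^{-gt}/(2g)$ and define
$$\tilde l_j=l_j(\mu_j)\wedge R,\qquad\tilde r_j=r_j(\mu_j)\wedge R,\qquad\dot\mu_j=\frac1{\tilde l_j+\tilde r_j},\qquad\mu_j(0)=1.$$
These processes are i.i.d. and independent of $A$. As in Theorem 3.1, each interval $[-\tilde l_j,\tilde r_j]$ is split at rate one at a uniform position. A split multiplies $\tilde l_j\tilde r_j$ by a uniform variable. By (10), $\mu$ is a supersolution as long as all reaches $H_j^\pm$ of $B(\mu(t))$ are at least $R(t)$.

We verify this up to time $L/g$, where $L=\lceil\log^2d\rceil$, for two choices of $g$. We omit the index $j$.

**Parts 1 and 3.** Take $g=2+e^\epsilon/((1-\epsilon)W)$ and $G=R/\sqrt{\tilde l\tilde r}$. Splits contribute $G$ to the drift of $G$. Between splits, $\dot G\le-gG/2$ unless $\tilde l=\tilde r=R$, in which case $G$ stays at one. The drift is therefore at most $(1-g/2)G+g/2$.

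Put $\kappa=g/(g-2)$. Since $\mathbb EG(0)\le(1+R(0))^2\le\kappa$, we obtain $\mathbb EG(t)\le\kappa$ for all $t$. From $\dot\mu\le G/(2R)$, we get $\mathbb E\mu(t)\le\kappa e^{gt}$.

The level $\mu(t)$ is a stopping time in the mark variable. The expected number of Poisson points in $[0,u]\times(0,\mu(t)]$ is therefore $u\,\mathbb E\mu(t)$, and likewise on the left. Hence $\pi_0(u)\le\kappa e^{gt}u$, and Lemma C.1(a) gives $H^\pm\ge e^\epsilon R(t)$. Apply this at times spaced $\epsilon/g$ apart. Reaches are nonincreasing in time, so the required bound holds between these times too.

**Part 2.** Fix $p\in(2\omega-2,1)$ and a constant $g>1/(2-p)$. Put
$$G=\Big(\frac{R^2}{\tilde l\tilde r}\Big)^{p/2},\qquad G'=\Big(\frac R{\tilde l}\Big)^p+\Big(\frac R{\tilde r}\Big)^p.$$
Splits contribute $\frac p{2-p}G$ to the drift of $G$. They contribute
$$\frac{\tilde l}{\tilde l+\tilde r}\cdot\frac p{1-p}\Big(\frac R{\tilde l}\Big)^p\le\frac p{1-p}G$$
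to the first term of $G'$, and likewise to the second.

Between splits, $\dot G'\le-pg(G'-2)$. Also $\dot G=-pgG$ unless an endpoint is at the window, in which case $\dot G\le0$ and $G\le\sqrt{G'}$. The drift of $G+\delta G'$ is thus at most
$$-\Big(pg-\frac p{2-p}-\frac{2\delta p}{1-p}\Big)G+pg\sqrt{G'}-\delta pg(G'-2).$$
For small $\delta>0$, this is at most $C-c(G+\delta G')$ with $c>0$. The initial means are finite, so $\sup_t\mathbb EG'(t)<\infty$. Markov's inequality gives $\pi_0(u)\le C'(u/R(t))^p$. Lemma C.1(c), applied at times spaced $1/g$ apart, gives the required bound.

**Conclusion.** In both cases, the bounds on $\pi_0$ show that all $r_j(\mu_j(L/g))$ exceed $e^{-L}d^{-O(1)}$ with probability tending to one. In the first case this uses $\kappa=O(\sqrt d)$. At any deterministic level $z$, all $r_j(z)$ are at most $2\log d/z$ with probability at least $1-1/d$. Therefore, with probability tending to one,
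$$\max_j\mu_j(L/g)\le e^Ld^{O(1)}=e^{L+o(L)}.$$
Comparison and (R2) give $\beta\le(1+o(1))g$.

The first choice of $g$, with $\epsilon\downarrow0$, yields
$$\frac1\chi\le(1+o(1))\Big(\sqrt{\frac3{2\pi m}}+\frac{2m}d\Big),$$
which completes Parts 1 and 3. The second yields $\chi\ge(1-o(1))d/(mg)$. Letting $g\downarrow1/(2-p)$ and $p\downarrow2\omega-2$ completes Part 2. ∎

### C.4 Proof of Proposition 4.5

A small ball of radius $r$ around $x$ has probability $\Theta(r^m)$. Binomial tail bounds show that the $i$-th neighbor distance has order $(i/n)^{1/m}$ in probability when $i=o(n)$. The score lies between half the $\lceil k/2\rceil$-th neighbor distance and the $k$-th neighbor distance. ∎
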